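# Half an Orbit Is the Exact Limit on Arbitrarily Varying Delay in Range-only UAV Circumnavigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-speed UAV can circumnavigate an unknown target using range and range rate, and it is known that range alone also suffices. This paper determines how far range rate remains dispensable when measurements arrive with a bounded but otherwise arbitrary delay. The turn rate is bounded and sufficient for the desired orbit, and all deterministic causal controllers are allowed. With range and range rate, any known delay bound can be tolerated. With range alone, convergence to the orbit around a stationary target can be guaranteed if and only if the bound is at most half the orbital period. Beyond this limit, we bound the optimal steady-state radius error under vanishingly small wind and noise. The error is found exactly when the UAV can turn through at most $3\pi$ during the longest delay, and for all delays when the desired orbit is its tightest turn.

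## I. Introduction

A UAV that has lost GPS can still keep a target under surveillance by orbiting it with the help of relative measurements. The conditions that deny GPS, however, also degrade the ranging link. Measurements arrive late, or they are lost and an old value must be held. The age of the available data then varies irregularly.

Circumnavigation from range and the vehicle's own position was studied in [1]. Controllers based on range and range rate were given in [2], [3], and noise was considered in [4]. Cao [5] replaced the measured range rate by a sliding-mode estimate, and named noise, wind and saturation as further problems. Later range-only designs treat moving targets [6] and achieve global convergence by smooth bounded dynamic feedback [7]. These results suggest that range rate is redundant, but they assume current measurements.

Limits on tolerable delay have been studied mainly for linear plants. Linear time-invariant control has a finite delay margin when the plant has a nonzero pole in the closed right half plane [8]; see also [9]. Time-varying control can tolerate any prescribed range of constant delays [10]. We know of no earlier controller-independent delay limit for circumnavigation.

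The objective of this paper is to find that limit. Let $V$ be the speed, $r_d$ the desired radius, $\bar\omega\ge V/r_d$ the turn-rate bound and $\bar\tau$ the delay bound. The analysis has two steps.

First, we construct a range-only controller that converges from every initial state whenever $\bar\tau\le\pi r_d/V$. With range rate, a variant works for every $\bar\tau$.

Second, we show that if $\bar\tau>\pi r_d/V$, each range-only controller guarantees convergence for at most countably many target positions. Arbitrarily small wind and noise then force an error that does not vanish with them. The optimal error is exactly $V\bar\tau/\pi-r_d$ if $\bar\omega\bar\tau\le3\pi$, and exactly $\min\{V\bar\tau/\pi-r_d,\,2r_d\}$ if $\bar\omega=V/r_d$.

The half period has a classical precedent: an oscillator sampled twice per period is unobservable [11]. That fact does not settle the present problem, since the UAV may leave its orbit, change its period or weave. Our controllers borrow ideas from direct search [12] and set-membership estimation [13]. The exact error formulas rest on a sharp length bound for curves of bounded curvature in a lune.

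Section II states the problem. Section III constructs the controllers, and Section IV proves the lower bounds. Section V gives examples, and Section VI concludes.

## II. Problem Statement

We use the UAV model of [5] with a bounded input,
$$\dot p=V(\cos\psi,\sin\psi),\qquad \dot\psi=\omega,\qquad|\omega|\le\bar\omega. \tag{1}$$
Throughout, $\bar\omega\ge V/r_d$, so that the desired orbit can be flown. The frame moves with the air, and $p(0)=0$, $\psi(0)=0$. In this frame the target is at $T(t)$, with $T(0)$ arbitrary and unknown. Wind and target motion both appear as motion of $T$.

The range is $r=|p-T|$. For $t\ge\bar\tau$, the controller receives a measurable signal
$$y(t)=r(t-\tau(t))+n(t),\qquad 0\le\tau(t)\le\bar\tau. \tag{2}$$
The delay $\tau(t)$ is unknown and may jump.

**Definition II.1.** A *controller* is a deterministic map from locally bounded measurable signals $y$ to admissible inputs $\omega$, such that $\omega$ before time $t$ depends only on $y$ before time $t$. A *run of level* $\nu\ge0$ is a closed-loop solution in which $T$ is $\nu V$-Lipschitz and $|n|\le\nu r_d$.

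A controller may depend on all the parameters and have unlimited memory. In particular, it can compute $p$ from its own commands. Level $0$ means a stationary target, still air and no noise.

**Definition II.2.** The *optimal error* is
$$E=\lim_{\nu\downarrow0}\ \inf_{\text{controllers}}\ \sup_{\text{runs of level }\nu}\ \limsup_{t\to\infty}|r(t)-r_d|.$$

The limit exists by monotonicity in $\nu$. The results are expressed through
$$\Delta=\max\{0,\ V\bar\tau/\pi-r_d\}.$$

We say that *range rate is available* if the controller also receives a signal $y_2(t)$ within $2\nu V$ of the value of $(p-T)\cdot\dot p/r$ at the same instant $t-\tau(t)$. This is assumed only in Theorem III.3.

All proofs use units in which $V=r_d=1$. Time is then arc length, $\bar\omega\ge1$ bounds the curvature, and the critical delay is $\pi$. The letter $C$ denotes constants independent of $\nu\le1$ and of the run.

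## III. Controllers Based on Delayed Measurements

The controllers in this section steer the center of the UAV's turning circle. They hold it at a trial point long enough for all older measurements to expire.

Fix $\rho\ge1$, and let the *center* $Z(t)$ be the point at distance $\rho$ to the right of the UAV. It is stationary during a clockwise turn of radius $\rho$, and moves with the UAV in straight flight. At all times,
$$|r-\rho|\le|Z-T|. \tag{3}$$
To move the center to a point $Q$, the UAV turns until it heads in the direction $Q-Z$ and then flies straight. This takes time at most $2\pi\rho+|Q-Z|$, and the center travels along a segment.

A *visit* to $Q$ consists of this move followed by a turn of duration $\bar\tau+2\pi\rho$. Its *reading* $m(Q)$ is the supremum of $|y-\rho|$ over the last lap. Every measurement used in the reading was taken on the circle about $Q$.

**Lemma III.1.** Suppose that $|T(t)-T_0|+\nu\le\beta$ during a visit to $Q$, and let $d=|Q-T_0|$. Then
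$$d-2\rho-\beta\le m(Q)\le d+\beta. \tag{4}$$
If $\bar\tau<\pi\rho$, then with $c=\cos(\bar\tau/2\rho)>0$,
$$c\,|Q-T_0|-\beta\le m(Q)\le|Q-T_0|+\beta. \tag{5}$$

*Proof:* Each value $y(t)$ used is within $\beta$ of $|p(s)-T_0|$ for some $s\in[t-\bar\tau,t]$. On the circle, $|d-\rho|\le|p-T_0|\le d+\rho$. This gives (4).

With $u=(p-Q)/\rho$, we have $|p-T_0|\ge\rho+(Q-T_0)\cdot u$. Choose $t$ in the last lap so that $(Q-T_0)\cdot u(t-\bar\tau/2)=d$. Then $(Q-T_0)\cdot u\ge cd$ on all of $[t-\bar\tau,t]$, which gives (5). ∎

Given $c\in(0,1]$, fix a finite subset $G$ of the disc $|g|\le1/c$ such that every point of the disc is within $c/4$ of $G$. A *search stage* from a point $P$ has three steps:

1. Visit $P$ and obtain $m=m(P)$.
2. Visit all points $P+mg$ with $g\in G$.
3. Move the center to a point $P^+$ of step 2 with the smallest reading.

The next stage starts from $P^+$.

**Lemma III.2.** Let $T_0$ be the target position at the start of a stage, and let $d=|P-T_0|$. Suppose that all readings of the stage satisfy (5) and that $|T-T_0|\le\beta$ throughout. Then the distance from $P^+$ to the target at the end of the stage satisfies
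$$d^+\le d/4+5\beta/c^2.$$
From the moment the center reaches $P$ until the stage ends, $|r-\rho|\le2(d+\beta)/c$.

*Proof:* Since $d\le(m+\beta)/c$, some point $Q$ of step 2 satisfies $|Q-T_0|\le cm/4+\beta/c$. Hence
$$c|P^+-T_0|\le m(P^+)+\beta\le m(Q)+\beta\le cm/4+\beta/c+2\beta.$$
Use $m\le d+\beta$ and add the target's displacement to obtain the first claim. The center stays within $m/c$ of $P$, so (3) gives the second. ∎

We can now state the main result of this section.

**Theorem III.1.** If $\bar\tau\le\pi r_d/V$, there is a controller with $r(t)\to r_d$ in every run of level $0$. If the inequality is strict, the controller can be chosen so that:

- the convergence is exponential;
- only the turn rates $0$ and $-V/r_d$ are used;
- $\limsup|r-r_d|\le C\nu$ in every run of sufficiently small level $\nu$.

*Proof:* First take any $\rho\ge1$ with $\bar\tau<\pi\rho$. Repeat search stages with $c=\cos(\bar\tau/2\rho)$, starting from $Z(0)$. Let $d_j$ be the value of $d$ in stage $j$.

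The first visit of a stage has bounded duration, so $m\le d_j+C\nu$. The whole stage therefore lasts between $2\pi\rho$ and $C(1+d_j)$, and Lemma III.2 applies with $\beta=C\nu(1+d_j)$. For small $\nu$, this gives $d_{j+1}\le d_j/2+C\nu$. Consequently,
$$\limsup_j d_j\le C\nu,\qquad\limsup_t|r-\rho|\le C\nu. \tag{6}$$
For $\nu=0$, we have $d_j\le4^{-j}d_0$, and stage $j$ ends by time $C(1+j+d_0)$. The convergence is thus exponential. Taking $\rho=1$ settles the case $\bar\tau<\pi$.

Now let $\bar\tau=\pi$ and $\nu=0$. In stage $j\ge0$, use the radius $\rho_j=1+2^{-j}$ and
$$c_j=\sin\left(\tfrac\pi2(1-1/\rho_j)\right)\ge2^{-j-1}.$$
Changing the radius shifts the center by $2^{-j}$, and the first visit moves it back. Lemma III.2 still gives $d_j\le4^{-j}d_0$. During stage $j$,
$$|r-1|\le2\cdot2^{-j}+2d_j/c_j\le2^{-j}(2+4d_0),$$
which tends to zero. ∎

For longer delays, the same search can be run on a larger circle to locate the target once.

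**Lemma III.3.** For any $\bar\tau$ and $\varepsilon>0$, there is a procedure that terminates in every run of sufficiently small level. It leaves the UAV on a unit circle whose center is within $\varepsilon$ of the target.

*Proof:* Run the search with $\rho=1+\bar\tau$ until the first reading of a stage is at most $c\varepsilon/2$. For small $\nu$, this happens by (5) and (6). For that visit $\beta\le C\nu$, so $|P-T|\le\varepsilon/2+C\nu$. Change the radius to $1$ and move the center back to $P$. This takes bounded time, so the final distance is at most $\varepsilon/2+C\nu\le\varepsilon$. ∎

**Theorem III.2.** For every $\bar\tau$, we have $E\le\min\{\Delta,2r_d\}$.

*Proof:* Letting $\rho\downarrow1+\Delta$ in (6) gives $E\le\Delta$.

For the other bound, fix $\varepsilon>0$, apply Lemma III.3 and continue with $\rho=1$. Choose a square lattice that has a point within $\varepsilon$ of every point of the plane. Initially, let $S$ consist of the lattice points within $2\varepsilon$ of the center. Repeat the following round:

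1. While $S$ contains points $Q,Q'$ with $|Q-Q'|>2+4\varepsilon$, visit $Q$. Delete $Q$ if $m(Q)>2\varepsilon$, and delete $Q'$ otherwise.
2. Visit any remaining point.
3. Add all lattice points within $3\varepsilon$ of $S$.

We claim that at the start of each round $\operatorname{diam}S\le2+10\varepsilon$, and some $Q^*\in S$ is within $\varepsilon$ of the current target position $T_0$. This holds initially.

Suppose it holds for one round. The size of $S$, and hence the duration of the round, is bounded in terms of $\varepsilon$ and $\bar\tau$. For small $\nu$, inequality (4) therefore applies with $\beta=\varepsilon$. If $Q=Q^*$, then $m(Q)\le2\varepsilon$. If $Q'=Q^*$, then $|Q-T_0|>2+3\varepsilon$, so $m(Q)>2\varepsilon$. Thus $Q^*$ is never deleted. The target moves by at most $\varepsilon$, so the claim holds again after step 3.

From the second round on, the center stays in the convex hull of the set $S$ with which the round began. By (3), $|r-1|\le2+12\varepsilon$. Since $\varepsilon$ is arbitrary, $E\le2$. ∎

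**Theorem III.3.** Suppose that range rate is available. For every $\bar\tau$, there is a controller for which $r\to r_d$ exponentially at level $0$, and $\limsup|r-r_d|\le C\nu$ at all sufficiently small levels $\nu$.

*Proof:* Apply Lemma III.3 with $\varepsilon=1/10$. Then repeat search stages with $\rho=1$ and $c=1/3$. As the reading, use $\max\{|y-1|,|yy_2|\}$ at the end of the visit.

Consider a stationary target $T_0$ with $|Q-T_0|\le1/2$. Let $a$ and $b$ be the components of $Q-T_0$ along the outward normal and the tangent of the circle at the UAV. Then
$$r^2=(1+a)^2+b^2,\qquad r\dot r=b.$$
Since $1+a>0$, we have $0\le r-(1+a)\le|b|$, and so $|a|\le|r-1|+|b|$. At every point of the circle, therefore,
$$\tfrac13|Q-T_0|\le\max\{|r-1|,|r\dot r|\}\le|Q-T_0|.$$
Both $|p-T|$ and $(p-T)\cdot\dot p$ are $1$-Lipschitz in $T$. Hence (5) holds with $\beta=C\nu$ as long as the visited points are within $1/2$ of $T_0$.

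If $d\le1/10$ and $\nu$ is small, all visited points are within $d+3m\le4d+C\nu\le1/2$ of $T_0$. Lemma III.2 then gives $d^+\le d/4+C\nu\le1/10$ and $|r-1|\le6d+C\nu$. The stages have bounded duration, so induction proves both claims. ∎

## IV. Lower Bounds for Range-only Controllers

For a path $p$ on a compact time interval $J$ and a point $X$, define the interval
$$I_X(J)=\{|p(s)-X|:s\in J\}.$$
If $I_X(J)$ and $I_{X'}(J)$ intersect, a single delayed measurement is consistent with both target positions. We first give two conditions that force such an intersection. We then turn them into bounds for all controllers.

The first condition applies to any turn-rate bound.

**Lemma IV.1.** Let $0<12\bar\omega e<1$ and $|J|\ge\pi(1+e)/(1-12\bar\omega e)$. If $|p-X|$ and $|p-X'|$ stay in $[1-e,1+e]$ on $J$, then they are equal at some instant of $J$.

*Proof:* Use polar coordinates $(r,\varphi)$ about $X$. Then $|\ddot r|\le1/r+\bar\omega\le3\bar\omega$ almost everywhere. Put $h=\sqrt{4e/(3\bar\omega)}<|J|/2$. At any time in $J$, a Taylor step of length $h$ fits in at least one direction and gives
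$$h|\dot r|\le2e+\tfrac32\bar\omega h^2=4e.$$
Thus $\dot r^2\le12\bar\omega e$, and
$$|\dot\varphi|=\frac{\sqrt{1-\dot r^2}}{r}\ge\frac{1-12\bar\omega e}{1+e}.$$
The path sweeps an angle of at least $\pi$, so it meets every line through $X$. The same holds for $X'$.

For $X\ne X'$, consider the lines through these two points perpendicular to $X-X'$. The function $|p-X|-|p-X'|$ has opposite signs on them, and hence vanishes somewhere on $J$. ∎

The second condition yields the exact constants. We will use a special case of Schur's comparison theorem: an arc of length $\pi/K$ with curvature at most $K$ has a chord of length at least $2/K$. Indeed, the projection of the chord on the tangent at the midpoint is at least $\int_{-\pi/2K}^{\pi/2K}\cos(Ks)\,ds$.

**Lemma IV.2.** Let $\bar\omega R\le3$ and $|J|>\pi R$. If $|p-X|\le R$ and $|p-X'|\le R$ on $J$, then $I_X(J)\cap I_{X'}(J)\ne\emptyset$.

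*Proof:* Suppose not. After relabeling, the path lies in a lune,
$$|p-X|<\rho<|p-X'|\quad\text{on }J.$$
Choose coordinates with $X'=0$ and $X=(D,0)$, where $D>0$, and rescale so that $\max_J|p|=3$. The path now has curvature $|\omega|\le1$ and length greater than $3\pi$. We show that its length is at most $3\pi$.

By the chord bound, the path does not lie in an open unit disc, so $\rho>1$. In polar coordinates about the origin, $1<\rho<r\le3$ and
$$2rD\cos\varphi>r^2-\rho^2+D^2.$$
The point where $r=3$ shows that $D>3-\rho$, so $D>3-r$ everywhere. Consequently we may take $|\varphi|<\pi/2$, and
$$\cos\varphi\ge\frac{\sqrt{r^2-\rho^2}}{r},\qquad\cos\varphi\ge\frac{3-r}{2r}. \tag{7}$$
The first inequality gives $r|\sin\varphi|\le\rho$, and hence $r|\varphi|\le\pi\rho/2$.

Put $x=r\dot r$ and $L=r^2\dot\varphi$. Then
$$x^2+L^2=r^2,\qquad\dot x=1-\omega L,\qquad\dot L=\omega x.$$
On any interval $[s,t]$ where $r$ is monotone, it follows that
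$$|L(t)-L(s)|\le\tfrac12|r(t)^2-r(s)^2|. \tag{8}$$
Call a time *critical* if $x=0$.

*Case 1: there is no critical time.* Reversing time if necessary, assume that $r$ increases. Cut the path at the last zero of $L$ with $r\le\sqrt3$ and at the first zero with $r\ge\sqrt3$. If either zero does not exist, the corresponding end piece is empty.

On the middle piece, $\varphi$ is monotone. If its radial extent is $w$, its length is at most
$$w+\left|\int r\,d\varphi\right|=w+\left|[r\varphi]-\int\varphi\,dr\right|\le\pi\rho+(1+\pi/2)w.$$

On an end piece, let $r_0$ be the radius at the cut. By (8),
$$L^2/r^2\le(r^2-r_0^2)^2/(4r^2).$$
The right side is convex in $r$ and vanishes at $r_0$. It is at most $1$ on the piece, because either $1<r\le r_0\le\sqrt3$ or $\sqrt3\le r_0\le r\le3$. If the piece has radial extent $w$, convexity gives $\dot r^2\ge1-|r-r_0|/w$. Its length is therefore at most $2w$.

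The three radial extents sum to at most $3-\rho$. The total length is thus at most $\pi\rho+\pi(3-\rho)=3\pi$.

*Case 2: there is a critical time.* At each such time $L=\pm r$. If both signs occurred, two critical times of opposite sign would have no critical time between them. By (8), their radii would differ by at least $2$, which is impossible. After a reflection in the horizontal axis, we may assume that $L=r$ at every critical time.

Let $t_1$ and $t_2$ be the first and last critical times.

*Step 1: the piece between $t_1$ and $t_2$.* Suppose a time is joined by a monotone piece to a critical time of radius $r_0\ge r$. Then (8) gives
$$L\ge r_0-\tfrac12(r_0^2-r^2)\ge\tfrac12(r^2-3). \tag{9}$$
This applies throughout $[t_1,t_2]$, so $L+1>0$ there. For $\gamma=\arctan(x/(L+1))$, differentiation gives
$$\dot\gamma=\frac{L+1-\omega(r^2+L)}{r^2+2L+1},$$
and hence
$$3\omega+4\dot\gamma-1=\frac{(1+\omega)(2L+3-r^2)}{r^2+2L+1}\ge0.$$
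At both ends, $\gamma=0$ and $\psi-\varphi\equiv\pi/2\pmod{2\pi}$. The angle $\psi-\varphi$ never takes the value $-\pi/2$ modulo $2\pi$, so $\psi$ and $\varphi$ have the same increment. Integration yields
$$t_2-t_1\le3\big(\varphi(t_2)-\varphi(t_1)\big). \tag{10}$$

*Step 2: the piece after $t_2$.* We claim that its length $\ell$ satisfies
$$\ell\le3\big(\pi/2-\varphi(t_2)\big). \tag{11}$$
On this piece $r$ is strictly monotone. Let $r_0=r(t_2)$, and let $(r_e,\varphi_e)$ be the endpoint. Then
$$F:=\ell-3\big(\varphi_e-\varphi(t_2)\big)=\int f(r,L/r)\,|dr|,\qquad f(r,z)=\frac{1-3z/r}{\sqrt{1-z^2}}.$$
Here $\partial f/\partial z=(z-3/r)(1-z^2)^{-3/2}\le0$. It suffices to prove that $F\le3\arcsin(\cos\varphi_e)$.

If $r$ decreases, (9) applies and gives
$$f\le\frac1r\sqrt{\frac{9-r^2}{r^2-1}}\le\frac1r\sqrt{\frac{27}{(r-1)(r+3)}}=-3\frac{d}{dr}\arcsin\frac{3-r}{2r}.$$
The second inequality holds because $(9-r^2)(r+3)\le48\le27(r+1)$. Thus $F\le3\arcsin\frac{3-r_e}{2r_e}$, and (7) gives the required bound.

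If $r$ increases, put $b=r_0+1>2$ and substitute
$$r^2=r_0^2+4b\sin^2(\alpha/2),\qquad0\le\alpha\le\alpha_e.$$
We have $\alpha_e<\pi$ because $r_e<r_0+2$. By (8), $L\ge L_0:=b\cos\alpha-1$. Since $r^2-L_0^2=b^2\sin^2\alpha$ and $r\,dr=b\sin\alpha\,d\alpha$,
$$F\le\int_0^{\alpha_e}\Big(1-\frac{3L_0}{r^2}\Big)d\alpha=\alpha_e-3\arctan\frac{\sin\alpha_e}{b-\cos\alpha_e}\le\alpha_e.$$
With $q=\cos(\alpha_e/6)\ge\sqrt3/2$, we have
$$\frac{\sin(\alpha_e/3)}{\sin(\alpha_e/2)}=\frac{2q}{4q^2-1}\le\frac{\sqrt3}{2}<\frac{2\sqrt2}{3}.$$
Therefore, by (7),
$$\cos\varphi_e\ge\frac{\sqrt{r_e^2-r_0^2}}{r_e}\ge\frac{2\sqrt2}{3}\sin\frac{\alpha_e}2\ge\sin\frac{\alpha_e}3.$$
This proves (11).

*Step 3: the piece before $t_1$.* Reversing time and reflecting preserves $L$ and changes the sign of $\varphi$. By Step 2, this piece has length at most $3(\pi/2+\varphi(t_1))$. Adding (10) and (11) bounds the total length by $3\pi$. ∎

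Assume from now on that $\bar\tau>\pi$. Call $e>0$ *ambiguous* if there is $\eta\in(0,\bar\tau)$ with the following property. Whenever $|J|=\bar\tau-\eta$ and both $|p-X|$ and $|p-X'|$ stay in $[1-e,1+e]$ on $J$, the intervals $I_X(J)$ and $I_{X'}(J)$ intersect.

By Lemma IV.1, every positive $e<\Delta/(1+12\bar\omega\bar\tau/\pi)$ is ambiguous. By Lemma IV.2 with $R=1+e$, so is every positive $e<\min\{\Delta,3/\bar\omega-1\}$.

Given such an $\eta$, set
$$t_k=\bar\tau+k\eta,\qquad J_k=[t_{k+1}-\bar\tau,\ t_k],\qquad k\ge0.$$
We use signals that take a constant value $y_k$ on $[t_k,t_{k+1})$. Such a signal satisfies (2) if each $y_k$ is within $\nu$ of a value of $r$ on $J_k$. By causality, $y_0,\dots,y_{k-1}$ determine the path up to time $t_k$.

With these preparations, we prove the two main results.

**Theorem IV.1.** A controller with $r(t)\to r_d$ in every run of level $0$ exists if and only if
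$$\bar\tau\le\pi r_d/V.$$
If $\bar\tau>\pi r_d/V$, then for each controller there are at most countably many target positions for which all runs of level $0$ converge.

*Proof:* By Theorem III.1, only the last statement needs proof. Fix a controller and an ambiguous $e$. Let $\mathcal B$ be the countable family of open discs with rational center and rational radius less than $e/4$.

A *play* starts with a disc $B_{-1}\in\mathcal B$ and proceeds as follows at step $k\ge0$:

- If the intervals $I_X(J_k)$, $X\in B_{k-1}$, have a common point, then $y_k$ is the least such point and $B_k=B_{k-1}$.
- Otherwise, a rational $y_k$ and a disc $B_k\subset B_{k-1}$ in $\mathcal B$ are chosen so that $y_k\in I_X(J_k)$ for all $X\in B_k$. We call this a *shrinking step*.

There are countably many finite plays. Each determines the next arc $p(J_k)$, which lies on at most one circle. Let $N$ be the countable set of centers of these circles.

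For $T\notin N$, there is an infinite play with $T\in B_k$ for all $k$. Indeed, at a shrinking step, $I_T(J_k)$ has a rational interior point. This point also belongs to $I_X(J_k)$ for all $X$ near $T$. The resulting play is a run of level $0$ for the target $T$.

Suppose that $r\to1$ in this run. For large $k$, we have $|r-1|\le e/2$ on $J_k$. Then $|p-X|\in[1-e,1+e]$ on $J_k$ for every $X\in B_{k-1}$. The compact intervals $I_X(J_k)$ intersect pairwise, and therefore have a common point. Hence the play has only finitely many shrinking steps.

There are countably many such plays, and each determines one path. A path cannot satisfy $|p-T|\to1$ for two different points $T$. If it did, it would converge to an intersection point of two circles, contrary to the chord bound. Thus convergence is guaranteed for at most countably many $T\notin N$. ∎

**Theorem IV.2.** For all $\bar\tau$ and all $\bar\omega\ge V/r_d$,
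$$\max\left\{\frac{\Delta}{1+4\bar\omega\bar\tau},\ \min\Big\{\Delta,\frac{3V}{\bar\omega}-r_d\Big\}\right\}\le E\le\min\{\Delta,2r_d\}.$$
In particular:

1. $E=0$ if and only if $\bar\tau\le\pi r_d/V$.
2. If $\bar\omega\bar\tau\le3\pi$, then $E=\Delta$.
3. If $\bar\omega=V/r_d$, then $E=\min\{\Delta,2r_d\}$ for every $\bar\tau$.

*Proof:* The upper bound is Theorem III.2, and the three special cases follow from the two bounds. Since $12/\pi<4$, it remains to show that $E\ge e$ whenever $\bar\tau>\pi$ and $e$ is ambiguous.

Fix $\nu>0$ and $0<e'<e$. Suppose that some controller achieves $\limsup|r-1|<e'$ in every run of level $\nu$.

A *history of length* $k$ consists of a $\nu$-Lipschitz target path on $[0,t_k]$ and admissible values $y_0,\dots,y_{k-1}$. Every history can be extended, for example by taking $y_k=r(t_k)$.

There is a history $H$, of some length $k_0$, all of whose extensions satisfy $|r-1|\le e'$ from time $t_{k_0}$ on. Otherwise, successive extensions would produce a run with $|r-1|>e'$ at arbitrarily late times.

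Let $X$ be the final target position in $H$. Put
$$t^*=t_{k_0}+\bar\tau,\qquad\mu=\min\{\nu,\ \nu/\bar\tau,\ (e-e')/\bar\tau\}.$$
Continue the target path in two ways:
$$T_1(t)=X,\qquad T_2(t)=X+\mu\max\{0,t-t^*\}\,(1,0).$$
We construct values $y_k$, $k\ge k_0$, that are admissible for both.

If $t_k\le t^*$, the two target paths still agree, and we take $y_k=r(t_k)$.

If $t_k>t^*$, then $J_k\subset[t_{k_0},t_k]$. Both histories constructed so far extend $H$, so both range errors are at most $e'$ on $J_k$. Put $X'=T_2(t_k)$. On $J_k$,
$$|T_2-X'|\le\mu\bar\tau\le\min\{\nu,e-e'\}.$$
Since $e$ is ambiguous, we can choose $y_k\in I_X(J_k)\cap I_{X'}(J_k)$. This is an exact delayed range for $T_1$, and it is within $\nu$ of a delayed range for $T_2$.

We obtain two runs with the same UAV path. That path stays within $1+e'$ of both targets, although $|T_1-T_2|\to\infty$. This contradiction holds for every $\nu>0$ and every $e'<e$, so $E\ge e$. ∎

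**Remark IV.1.** Part 3 of Theorem IV.2 shows that the constant $3\pi$ in part 2 cannot be increased.

**Remark IV.2.** Time stamps do not move the threshold in part 1. Lemma IV.1 provides one sampling instant that serves both targets. Including these instants in the histories shows that $E\ge\Delta/(1+4\bar\omega\bar\tau)$ even if the controller is told $\tau(t)$.

**Remark IV.3.** The lower bounds need delays that can jump, as they do when samples are held. If $\tau$ is continuous, lengthen each visit and its reading period by $\bar\tau$. The sampled instants then cover a full lap, so (5) holds with $c=1$ for every $\bar\tau$.

## V. Examples

We first compare the limit with the law of [5], granting that law an exact range rate. Let $k>1/r_d$ be its gain, and put $\kappa=kr_d$. Under a constant delay $\tau$, its linearization at the orbit has, in normalized units, the characteristic equation
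$$s^2+1+(\kappa^2-1+\kappa s)e^{-s\tau}=0.$$
There is a root $s=i\Omega$ when
$$\Omega^2-1=|\kappa^2-1+i\kappa\Omega|,\qquad\tau=\frac{\arg(\kappa^2-1+i\kappa\Omega)}{\Omega}.$$
Here $\Omega^2-1>\Omega$, so this delay is less than $\pi/(1+\sqrt5)$. For every admissible gain, the optimal limit thus exceeds the delay margin of the linearization by a factor of more than $1+\sqrt5$.

For the parameters of [5], namely $V=1$, $r_d=10$ and $k=0.2$, the imaginary root appears at a delay of about $3.97$. Theorem IV.1 gives the limit $10\pi\approx31.4$.

Next, keep $V=1$ and $r_d=10$, and let $\bar\omega=0.1$. Theorem IV.2 gives
$$E=\begin{cases}0,&\bar\tau\le10\pi,\\ \bar\tau/\pi-10,&10\pi\le\bar\tau\le30\pi,\\ 20,&\bar\tau\ge30\pi.\end{cases}$$
If range rate is sent over the same link, Theorem III.3 makes the optimal error zero in all three regimes.

## VI. Conclusion and Future Work

Under arbitrarily varying delay, range rate can be eliminated from UAV circumnavigation exactly when the delay bound is at most half the orbital period. Beyond that bound, no deterministic estimator or maneuver restores guaranteed convergence from range alone, while range and range rate together still suffice. The optimal error was determined exactly for $\bar\omega\bar\tau\le3\pi$ and for $\bar\omega=V/r_d$.

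Beyond the threshold and outside these two cases, the bounds of Theorem IV.2 do not match, and the exact error remains open. Other open questions are the best convergence rate at the critical delay and the limit in a strong steady wind.
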